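\documentclass[12pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{satz}{Theorem}[section]
\newtheorem{lem}[satz]{Lemma}
\newtheorem{cor}[satz]{Corollary}
\newtheorem{bem}[satz]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pv}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left\lvert#1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert#1 \right\rVert}

\begin{document}

\title{On the Generation of Mixed Norms by Random Matrices and Tensors of Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prochno and Riemer showed that $\Ex\max_{i,j}|a_{ij}\xi_i\eta_j|$ is equivalent to the $\ell_p^n(\ell_q^n)$-norm of $(a_{ij})$ for independent $p$-stable $\xi_i$ and $q$-stable $\eta_j$, $1<p<q<2$. We replace $(\xi_i\eta_j)$ by an arbitrarily distributed random matrix of rank at most $r$ and prove that the least possible distortion is of order
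$$n^{(1/q-1/p)_+}\left(1+\frac{\min\{\log n,\ |1/p-1/q|^{-1}\}}{\log(2r)}\right)^{1/p},$$
uniformly in $n$, in $r$, and in $p,q$ from a compact subinterval of $(1,\infty)$. In particular, for $p=q$ every product $\xi_i\eta_j$ loses a factor of order $(\log n)^{1/p}$, and bounded distortion requires rank polynomial in $n$. We obtain the corresponding sharp estimate for tensors of any fixed order with nondecreasing exponents. For exponents in a compact subinterval of $(1,2)$, the same estimates hold for embeddings into $L_1$ by multilinear forms of rank at most $r$.
\end{abstract}

\section{Introduction and Notation}

Let $(X_i)_i$ be a finite family of integrable random variables, none of which vanishes almost surely. Then $a\mapsto\Ex\max_i|a_iX_i|$ is a norm, and we say that the family generates it. For iid variables, Gordon, Litvak, Sch\"utt and Werner \cite{GLSW} identified this norm with an Orlicz norm, up to absolute constants. Prochno and Riemer \cite{PR} found a dependent family which generates the mixed norm
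$$\norm{a}_{p,q}=\Big(\sum_{i=1}^n\Big(\sum_{j=1}^n|a_{ij}|^q\Big)^{p/q}\Big)^{1/p}.$$

\begin{satz}[\cite{PR}]\label{thm:PR}
Let $1<p<q<2$. Let $\xi_1,\ldots,\xi_n$ be copies of a $p$-stable and $\eta_1,\ldots,\eta_n$ copies of a $q$-stable random variable, all independent. Then $\Ex\max_{i,j}|a_{ij}\xi_i\eta_j|$ is equivalent to $\norm{a}_{p,q}$, with constants independent of $n$ and $a$.
\end{satz}

The same paper uses the $\log$-$\gamma_{1,p}$ distribution, given by $\Pv(\xi>t)=t^{-p}$ for $t\geq1$, to generate $\ell_p$-norms for all $p>1$. Alonso-Guti\'errez, Passenbrunner and Prochno \cite{APP} noted that such variables remove the restriction $q<2$ from Theorem \ref{thm:PR}. They also treated inner Orlicz norms, and $\ell_u$-norms in place of the maximum. Related embeddings of matrix spaces into $L_1$ are due to Prochno and Sch\"utt \cite{PS} and to Schechtman \cite{Sch}. The main theorems of these papers all assume a gap between the inner and the outer norm.

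We ask whether a better choice of distributions can close this gap. The norm $\norm{\cdot}_{p,p}$ is generated by $n^2$ independent variables, so any obstruction must come from the fact that $(\xi_i\eta_j)_{i,j}$ has rank one. We therefore drop every assumption on distributions and on independence and keep only a bound on the rank.

Throughout, we fix an integer $d\geq 2$ and numbers $1<p_-\leq p_+<u\leq\infty$. Let $n\geq2$ and $r\geq 1$ be integers and $[n]=\{1,\ldots,n\}$. For $\pp=(p_1,\ldots,p_d)$ and a real array $a$ on $[n]^d$, let $\norm{a}_{\pp}$ be the norm of $a$ in $\ell_{p_1}^n(\ell_{p_2}^n(\cdots\ell_{p_d}^n))$, the first index being the outermost. We write $aX$ for the entrywise product and $\norm{\cdot}_u$ for the $\ell_u$-norm of all entries. An array has rank at most $r$ if it is a sum of $r$ arrays of the form $x^1\otimes\cdots\otimes x^d$. Let $D_u(\pp;n,r)$ be the infimum of all $D$ for which some random array $X$, almost surely of rank at most $r$, satisfies
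\begin{equation}\label{eq:gen}
\norm{a}_{\pp}\leq\Ex\norm{aX}_u\leq D\norm{a}_{\pp}\qquad\text{for all }a.
\end{equation}
Expected maxima correspond to $u=\infty$. Put
$$\Lambda(p,q)=\min\Big\{\log n,\ \Big|\frac1p-\frac1q\Big|^{-1}\Big\},\qquad \lambda(p,q)=1+\frac{\Lambda(p,q)}{\log(2r)},$$
where $\Lambda(p,p)=\log n$. Our results are the following.

\begin{satz}\label{thm:matrix}
For $d=2$ and all $p,q\in[p_-,p_+]$,
$$D_u(p,q;n,r)\sim n^{(1/q-1/p)_+}\,\lambda(p,q)^{1/p}.$$
\end{satz}

\begin{satz}\label{thm:tensor}
For $p_-\leq p_1\leq\cdots\leq p_d\leq p_+$,
$$D_u(\pp;n,r)\sim\prod_{k=1}^{d-1}\lambda(p_k,p_{k+1})^{1/p_k}.$$
\end{satz}

Thus no product $\xi_i\eta_j$ extends Theorem \ref{thm:PR} to $p=q$, even if the $2n$ variables have an arbitrary joint distribution depending on $n$. More generally, the best distortion for the $\ell_p$-norm on $[n]^d$ is of order
$$\Big(1+\frac{\log n}{\log (2r)}\Big)^{(d-1)/p}.$$
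For matrices and $p<q$, a distortion bounded uniformly in $n$ and in the gap $q-p$ requires rank exponential in $1/(q-p)$, and such a rank suffices. We do not treat exponents in arbitrary order when $d\geq3$.

Three earlier results are close to ours. The polynomial obstruction for $p>q$, which does not involve the rank, goes back to Kwapie\'n and Sch\"utt \cite{KS}. For quadratic forms in independent $p$-stable variables, the appearance of a logarithm is classical, see \cite{CRW}. That concerns one particular distribution. Finally, Li, Woodruff and Yasuda \cite[Theorems 1.4 and 1.5]{LWY} found a trade-off of the form $\log n/\log r$ for preserving the entrywise $\ell_1$-norm, with constant probability, by a map $a\mapsto Sa$, where $S$ has $r$ rows. Their lower bound is for maps of this special form and for the exponent $1$, at which (\ref{eq:gen}) holds with $D=r=1$ by sampling a single entry. We know of no earlier bound on the cost of low rank in (\ref{eq:gen}) that is valid for all distributions.

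The lower bounds are proved in the second section. The third section contains the matching construction and the application to embeddings into $L_1$.

The symbols $\lesssim$, $\gtrsim$ and $\sim$ denote estimates with constants depending only on $d$, $p_-$, $p_+$ and $u$. Logarithms without a base are natural. We abbreviate $\Lambda_k=\Lambda(p_k,p_{k+1})$ and $\lambda_k=\lambda(p_k,p_{k+1})$, and we fix auxiliary exponents
$$1<\sigma<p_-,\qquad p_+<\rho<w<u.$$
By $\pi(s)$ we denote a Poisson variable with mean $s$, independent of the other variables in the expression in which it occurs.

\section{Estimates for $\Ex\norm{aX}_u$ when $X$ has low rank}

We compare two kinds of coefficient matrices: random rectangles and randomly scattered sets. Rectangles of a given area come in logarithmically many dyadic shapes, and the left inequality in (\ref{eq:gen}) forces $X$ to be large on each shape. We show that the large entries of a matrix of rank $r$ can only be shared between about $\log(2r)$ shapes. So there must be many large entries, and a scattered set detects them. For tensors we apply this comparison to one pair of adjacent indices at a time.

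The argument uses less than a bound on the tensor rank. A \emph{$k$-slice} of an array is the array obtained by fixing its $k$-th index. If the rank is at most $r$, then the $k$-slices span a space of dimension at most $r$.

\begin{satz}\label{thm:lower}
Let $\pp\in[p_-,p_+]^d$ and let $X$ satisfy (\ref{eq:gen}). Assume that almost surely, for each $k<d$, the $k$-slices of $X$ span a space of dimension at most $r$.
\begin{itemize}
\item[(i)] If $p_1\leq\cdots\leq p_d$, then $D\gtrsim\prod_{k<d}\lambda_k^{1/p_k}$.
\item[(ii)] If $d=2$ and $\pp=(p,q)$ with $p>q$, then $D\gtrsim n^{1/q-1/p}\lambda(p,q)^{1/p}$.
\end{itemize}
\end{satz}

We prepare the proof with an inequality in two variables. Let $(\Omega_1,\Pv_1)$ and $(\Omega_2,\Pv_2)$ be countable probability spaces. We call $F:\Omega_1\times\Omega_2\to[0,\infty)$ an \emph{$r$-kernel} if $F(x,y)=N_y(U_x)$, where the $U_x$ are vectors in a real space of dimension at most $r$ and the $N_y$ are seminorms on that space. The dimension enters only through the usual diagonal dominance argument.

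\begin{bem}\label{obs:rank}
Let $F$ be an $r$-kernel and $t>0$. If $F(x_i,y_i)>t$ for $i=0,\ldots,r$, then $F(x_i,y_j)>t/r$ for some $i\neq j$.
\end{bem}

\begin{proof}
There is a relation $\sum_ic_iU_{x_i}=0$ with $\max_i|c_i|=c_j=1$ for some $j$. Hence $t<N_{y_j}(U_{x_j})\leq\sum_{i\neq j}F(x_i,y_j)$.
\end{proof}

Now let $x_1,x_2,\ldots$ and $y_1,y_2,\ldots$ be independent samples from $\Pv_1$ and $\Pv_2$. For $s>0$ and a positive integer $b$ put
$$R(s,b)=\Ex\norm{\big(F(x_i,y_l)\big)_{i\leq\pi(s),\,l\leq b}}_u,\qquad G(s)=\Ex\max_{i\leq\pi(s)}F(x_i,y_i),$$
where empty norms and maxima are $0$. Let $\varphi(z)=\max\{z^{1/\sigma},z^{1/\rho}\}$. By the choice of $\sigma$ and $\rho$,
\begin{equation}\label{eq:sum}
\sum_{\tau\in\Z}\frac{2^{\tau/p}}{\varphi(2^\tau)}\lesssim1\qquad\text{for all }p\in[p_-,p_+].
\end{equation}

\begin{lem}\label{lem:core}
Let $F$ be an $r$-kernel, let $J$ be a set of $L\geq1$ nonnegative integers, and let $s>0$ and $0<\kappa\leq1+L/\log(2r)$. Then
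$$\frac1L\sum_{j\in J}R(2^{-j}\kappa s,2^j)\lesssim\sum_{\tau\in\Z}\frac{G(2^\tau s)}{\varphi(2^\tau)}.$$
\end{lem}

\begin{proof}
The claim is trivial if the sum on the right is $0$ or $\infty$, so by homogeneity we assume that it is $1$. Since $G$ is nondecreasing, $G(zs)\leq2\varphi(z)$ for all $z>0$. Let $\mu(t)=(\Pv_1\otimes\Pv_2)(F>t)$. Then $G(zs)\geq t(1-e^{-zs\mu(t)})$. If $\mu(t)>0$, the choice $z=1/(s\mu(t))$ gives $t\leq4\varphi(z)$. Hence
\begin{equation}\label{eq:tail}
s\mu(t)\lesssim\max\{t^{-\sigma},t^{-\rho}\},\qquad t>0.
\end{equation}
Choose $j\in J$ uniformly at random and put $s_j=2^{-j}\kappa s$. Let $\Phi$ be the matrix $(F(x_i,y_l))$ with $\pi(s_j)$ rows and $2^j$ columns, and let $\nu(t)$ be the number of its entries exceeding $t$. We have to prove $\Ex\norm{\Phi}_u\lesssim1$.

\medskip\noindent\underline{Step 1:} We show that for $t>0$, $1\leq M\leq M'$ and $K\geq2$,
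\begin{equation}\label{eq:count}
\Pv\big(\nu(t)\geq M,\ \nu(t/r)\leq M'\big)\leq\frac{4r^2M'}{K}+\frac{\kappa s\mu(t)}{M}\min\Big\{1,\frac{1+2\log_2K}{L}\Big\}.
\end{equation}
Put $g(y)=\Pv_1(x:F(x,y)>t)$. Given $j$ and the $y_l$, the number of entries exceeding $t$ in column $l$ is Poisson with mean $s_jg(y_l)$. Call the column \emph{heavy} if this mean exceeds $K$, \emph{light} if it is less than $1/K$, and \emph{moderate} otherwise. We split the event in (\ref{eq:count}) into three cases. In the first two we condition on $j$ and on the $y_l$.

\smallskip\noindent\underline{Case 1:} There is a heavy column. It contains at most $M'$ entries exceeding $t$. For $z>K$,
$$\Pv(\pi(z)\leq M')\leq(M'+1)\,\Ex\frac1{1+\pi(z)}\leq\frac{M'+1}{z}\leq\frac{2M'}K,$$
so this case has probability at most $2M'/K$.

\smallskip\noindent\underline{Case 2:} Some light column contains an entry exceeding $t$. Let $\Gamma$ be the set of $x\in\Omega_1$ with the following two properties: $F(x,y_l)>t/r$ for at most $M'$ columns $l$, and $F(x,y_{l})>t$ for some light column $l$. For each $x\in\Gamma$ fix such a light column $l(x)$. In the present case one of the sampled rows $x_i$ lies in $\Gamma$, which has probability at most $s_j\Pv_1(\Gamma)$.

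Suppose $\Pv_1(\Gamma)>0$ and let $z_0,\ldots,z_r$ be independent with law $\Pv_1(\,\cdot\,|\,\Gamma)$. By lightness, $l(z_i)$ takes each value with probability at most $1/(Ks_j\Pv_1(\Gamma))$. For $i\neq i'$ we condition on $z_i$ and use the first property of $\Gamma$ to get
$$\Pv\big(F(z_i,y_{l(z_{i'})})>t/r\big)\leq\frac{M'}{Ks_j\Pv_1(\Gamma)}.$$
By Observation \ref{obs:rank}, one of these $r(r+1)$ events always occurs. Therefore $s_j\Pv_1(\Gamma)\leq2r^2M'/K$.

\smallskip\noindent\underline{Case 3:} The moderate columns contain at least $M$ entries exceeding $t$. The unconditional expected number of such entries is
$$\frac1L\sum_{j\in J}2^js_j\int g(y)\one_{\{1/K\leq s_jg(y)\leq K\}}\,d\Pv_2(y).$$
Here $2^js_j=\kappa s$ and $\int g\,d\Pv_2=\mu(t)$. For each $y$ the indicator is nonzero for at most $\min\{L,1+2\log_2K\}$ values of $j$. Markov's inequality gives the last term in (\ref{eq:count}), which completes Step 1.

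\medskip\noindent\underline{Step 2:} Let $\theta\geq1$. Suppose that $\nu(2^{-k}\theta)<2^{wk}$ for all integers $k\geq0$. Then no entry exceeds $\theta$, and if $u<\infty$, then $\norm{\Phi}_u^u\leq\sum_{k\geq1}2^{wk}(2^{1-k}\theta)^u$. Since $w<u$, we get $\norm{\Phi}_u\leq C\theta$ with $C=C(w,u)$.

Otherwise, as $\Phi$ is finite, there is a largest $k$ with $\nu(2^{-k}\theta)\geq2^{wk}$. Let $h\geq1$ be the integer with $r<2^h\leq2r$. Then
$$\nu(2^{-k}\theta/r)\leq\nu(2^{-k-h}\theta)<(2r)^w2^{wk}.$$
So the event in (\ref{eq:count}) occurs with $t=2^{-k}\theta$, $M=2^{wk}$ and $M'=(2r)^wM$. For these parameters choose $K=4r^2M'2^k\theta^2$. Then $\log K\lesssim(1+k+\log\theta)\log(2r)$. Since $\kappa\min\{1,\log(2r)/L\}\leq2$, it follows that
$$\kappa\min\Big\{1,\frac{1+2\log_2K}{L}\Big\}\lesssim1+k+\log\theta.$$
By (\ref{eq:tail}) we have $s\mu(t)\lesssim2^{\rho k}\theta^{-\sigma}$. Summing (\ref{eq:count}) over $k$ gives
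\begin{align*}
\Pv(\norm{\Phi}_u>C\theta)&\lesssim\sum_{k\geq0}\Big(2^{-k}\theta^{-2}+(1+k+\log\theta)2^{-(w-\rho)k}\theta^{-\sigma}\Big)\\
&\lesssim\theta^{-2}+(1+\log\theta)\theta^{-\sigma}.
\end{align*}
This is integrable over $\theta\geq1$, because $\sigma>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $b\in[n]$, and let $Z$ be the number of distinct values among $b$, or among $\pi(b)$, independent uniform samples from $[n]$. In both cases $\Ex Z\geq n(1-e^{-b/n})\geq b/2$ and $\Ex Z^2\leq2b^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:distinct}
\Ex Z^{1/p}\gtrsim b^{1/p}\qquad\text{for }p\geq1.
\end{equation}
For $k<d$ put $L_k=1+\lfloor\Lambda_k/2\rfloor$, and let $v_k\geq0$ be the largest integer with $2^{v_k}\leq1+L_k/\log(2r)$. Then $2^{v_k}\geq\lambda_k/4$.

\medskip\noindent\underline{Part (i):} We use random test arrays, independent of $X$ and depending on a parameter $\alpha\in\Z^d$. Let $e_1,\ldots,e_n$ be the unit vectors of $\R^n$. Put $T_{d+1}=1$ and, for $k=d,\ldots,1$,
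$$B_k=\sum_{i\leq\pi(2^{\alpha_k})}e_{x_i},\qquad T_k=\sum_{i\leq\pi(2^{\alpha_k})}e_{x_i}\otimes T_{k+1}^{(i)}.$$
Here the $x_i$ are uniform on $[n]$, the $T_{k+1}^{(i)}$ are copies of $T_{k+1}$, and all ingredients are chosen independently and anew for each array. For an array $C$ of nonnegative integers, let $C^{1/u}$ be the entrywise power, which for $u=\infty$ means the indicator of the support. Note that
\begin{equation}\label{eq:add}
\Big\|\Big(\sum_iC_i\Big)^{1/u}X\Big\|_u=\Big\|\big(\|C_i^{1/u}X\|_u\big)_i\Big\|_u.
\end{equation}
With $\omega(\alpha)=\prod_{l=1}^d2^{-\alpha_l/p_l}$, define
$$\Psi_k(\alpha)=\omega(\alpha)\,\Ex\norm{(B_1\otimes\cdots\otimes B_{k-1}\otimes T_k)^{1/u}X}_u,\qquad k=1,\ldots,d.$$

\smallskip\noindent\underline{Lower bound for $\Psi_d$:} The array $T_d$ has the law of $B_d$, and the mixed norm of a tensor product of vectors is the product of their norms. By (\ref{eq:gen}) and (\ref{eq:distinct}),
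\begin{equation}\label{eq:box}
\Psi_d(\alpha)\gtrsim1\qquad\text{if }1\leq2^{\alpha_k}\leq n\text{ for all }k.
\end{equation}

\smallskip\noindent\underline{Upper bound for $\Psi_1$:} Since $p_k\leq\cdots\leq p_d<u$, the function
$$C\mapsto\|C^{1/u}\|_{p_k,\ldots,p_d}^{p_k}=\|(C^{1/u})^{p_k}\|_{1,\,p_{k+1}/p_k,\ldots,\,p_d/p_k}$$
is subadditive. Hence $\Ex\|T_d^{1/u}\|_{p_d}^{p_d}\leq2^{\alpha_d}$ and, for $k<d$,
$$\Ex\|T_k^{1/u}\|_{p_k,\ldots,p_d}^{p_k}\leq2^{\alpha_k}\Ex\|T_{k+1}^{1/u}\|_{p_{k+1},\ldots,p_d}^{p_k}\leq2^{\alpha_k}\Big(\Ex\|T_{k+1}^{1/u}\|_{p_{k+1},\ldots,p_d}^{p_{k+1}}\Big)^{p_k/p_{k+1}}.$$
It follows that $\Ex\|T_1^{1/u}\|_{\pp}\leq1/\omega(\alpha)$, and (\ref{eq:gen}) gives
\begin{equation}\label{eq:tree}
\Psi_1(\alpha)\leq D\qquad\text{for all }\alpha\in\Z^d.
\end{equation}

\smallskip\noindent\underline{Comparison of $\Psi_{k+1}$ and $\Psi_k$:} Let $f_1,\ldots,f_d$ be the unit vectors of $\Z^d$. We claim that for all $k<d$ and $\alpha\in\Z^d$,
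\begin{equation}\label{eq:step}
\frac1{L_k}\sum_{j=0}^{L_k-1}\Psi_{k+1}(\alpha-jf_k+jf_{k+1})\lesssim\lambda_k^{-1/p_k}\sum_{\tau\in\Z}\frac{2^{\tau/p_k}}{\varphi(2^\tau)}\Psi_k\big(\alpha+(\tau-v_k)f_k\big).
\end{equation}
Condition on $X$ and $B_1,\ldots,B_{k-1}$. Let $\Pv_1$ be uniform on $[n]$, let $\Pv_2$ be the law of $T_{k+1}$ at the parameter $\alpha$, and put
$$F(x,y)=\norm{(B_1\otimes\cdots\otimes B_{k-1}\otimes e_x\otimes y)^{1/u}X}_u.$$
For fixed $y$ this is a seminorm of the $k$-slice of $X$ with index $x$. So $F$ is an $r$-kernel.

A sum of $2^j$ independent samples from $\Pv_2$ has the law of $T_{k+1}$ with $\alpha_{k+1}$ replaced by $\alpha_{k+1}+j$. Moreover, $\omega(\alpha-jf_k+jf_{k+1})\leq2\omega(\alpha)$ for $0\leq j<L_k$, by the definition of $\Lambda_k$. Using (\ref{eq:add}) and integrating over the conditioned variables, we obtain
\begin{align*}
\Psi_{k+1}(\alpha-jf_k+jf_{k+1})&\leq2\omega(\alpha)\,\Ex R(2^{\alpha_k-j},2^j),\\
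\omega(\alpha)\,\Ex G(2^{\alpha_k+\tau-v_k})&\leq2^{(\tau-v_k)/p_k}\,\Psi_k\big(\alpha+(\tau-v_k)f_k\big).
\end{align*}
Lemma \ref{lem:core} with $J=\{0,\ldots,L_k-1\}$, $\kappa=2^{v_k}$ and $s=2^{\alpha_k-v_k}$ now gives (\ref{eq:step}).

\smallskip\noindent\underline{Conclusion:} Write (\ref{eq:step}) as $\mathcal A_k\Psi_{k+1}\lesssim\lambda_k^{-1/p_k}\mathcal C_k\Psi_k$. The operators $\mathcal A_k$ and $\mathcal C_k$ are convolutions with nonnegative measures on $\Z^d$, so on nonnegative functions they commute and preserve inequalities. By (\ref{eq:sum}) and (\ref{eq:tree}),
$$\mathcal A_1\cdots\mathcal A_{d-1}\Psi_d\lesssim\Big(\prod_{k<d}\lambda_k^{-1/p_k}\Big)\mathcal C_1\cdots\mathcal C_{d-1}\Psi_1\lesssim D\prod_{k<d}\lambda_k^{-1/p_k}.$$
Evaluate this at $(L_1-1,\ldots,L_{d-1}-1,0)$. With the convention $L_0=L_d=1$, the left side is an average of values $\Psi_d(\alpha)$ with
$$0\leq\alpha_k\leq(L_k-1)+(L_{k-1}-1)\leq\log n\qquad\text{for all }k.$$
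By (\ref{eq:box}) this average is $\gtrsim1$, which proves (i).

\medskip\noindent\underline{Part (ii):} Let $h=\lfloor\log_2n\rfloor$, so that $L_1-1\leq h$. Conditionally on $X$, we apply Lemma \ref{lem:core} to the $r$-kernel $F(x,y)=|X_{xy}|$, with uniform measures on $[n]$ and with
$$J=\{h-L_1+1,\ldots,h\},\qquad\kappa=2^{v_1},\qquad s=2^{h-v_1}.$$
For $j\in J$ we have $(h-j)(1/q-1/p)\leq1/2$. So (\ref{eq:gen}) and (\ref{eq:distinct}) give
$$\Ex R(2^{h-j},2^j)\gtrsim2^{(h-j)/p}2^{j/q}\gtrsim n^{1/q}.$$
On the other hand, let $S$ be the set formed by $\pi(zn)$ independent uniform points of $[n]^2$. The number of samples in each row is Poisson with mean $z$, and $\Ex\pi(z)^{p/q}\lesssim\max\{z,z^{p/q}\}$. By (\ref{eq:gen}) and Jensen's inequality,
$$\Ex G(zn)\leq D\,\Ex\norm{\one_S}_{p,q}\leq D\big(n\,\Ex\pi(z)^{p/q}\big)^{1/p}\lesssim Dn^{1/p}\max\{z^{1/p},z^{1/q}\}.$$
Since $2^\tau s\leq2^{\tau-v_1}n$ and $q<p$, we get
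$$\Ex G(2^\tau s)\lesssim Dn^{1/p}2^{-v_1/p}\big(2^{\tau/p}+2^{\tau/q}\big).$$
The lemma and (\ref{eq:sum}) yield $n^{1/q}\lesssim Dn^{1/p}\lambda(p,q)^{-1/p}$, which is (ii).
\end{proof}

\section{Generation of mixed norms in rank $r$}

We now construct random arrays that attain the bounds of Theorem \ref{thm:lower}. Together with that theorem, the following result proves Theorems \ref{thm:matrix} and \ref{thm:tensor}.

\begin{satz}\label{thm:upper}
Let $\pp\in[p_-,p_+]^d$.
\begin{itemize}
\item[(i)] If $p_1\leq\cdots\leq p_d$, then $D_u(\pp;n,r)\lesssim\prod_{k<d}\lambda_k^{1/p_k}$.
\item[(ii)] If $d=2$ and $\pp=(p,q)$ with $p>q$, then $D_u(\pp;n,r)\lesssim n^{1/q-1/p}\lambda(p,q)^{1/p}$.
\end{itemize}
\end{satz}

As in \cite{PR}, we integrate out one family of variables at a time, using the triangle inequality from below and a higher moment from above. For the outermost index we take $\log$-$\gamma$ variables. We need the following form of the estimates in \cite{PR,APP}, with the dependence on the gap made explicit.

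\begin{bem}\label{obs:pareto}
Let $q\in[p_-,p_+]$ and $1\leq p<q$, and let the $\xi_j$ be independent and $\log$-$\gamma_{1,q}$ distributed. For every finite sequence $b$,
$$\norm{b}_q\lesssim\Ex\norm{(b_j\xi_j)_j}_u\leq\big(\Ex\norm{(b_j\xi_j)_j}_u^p\big)^{1/p}\lesssim(q-p)^{-1/p}\norm{b}_q.$$
\end{bem}

\begin{proof}
Let $\norm{b}_q=1$. The independent events $\{|b_j\xi_j|\geq1\}$ have probabilities $|b_j|^q$, so one of them occurs with probability at least $1-1/e$. For the upper bound, split the terms at $1$ and use $p<w<u$ together with
$$\Ex\sum_j|b_j\xi_j|^p\one_{\{|b_j\xi_j|>1\}}=\frac q{q-p},\qquad\Ex\sum_j|b_j\xi_j|^w\one_{\{|b_j\xi_j|\leq1\}}\leq\frac q{w-q}.\qedhere$$
\end{proof}

The factor $(q-p)^{-1}$ counts the dyadic values of $\xi_j$ that contribute to the $p$-th moment. To reduce it, we use variables whose values form a geometric progression with a large ratio. We compensate for the missing values by distributing the coordinates at random into several classes. This combination of sampling at geometric rates and hashing comes from the literature on $\ell_1$-sketches, see \cite{VZ,CW} and especially \cite{LWY}.

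\begin{lem}\label{lem:hash}
Let $p_-\leq p\leq q\leq p_+$ and let $m$ be an integer with $1\leq m\leq e^{\Lambda(p,q)}$. Put $M=2m$ and $H=\lceil2\log n/\log M\rceil$. Let $J$ be a set with at most $n^2$ elements, and let $\eta_j$, $h_j$, $j\in J$, be independent. Assume that $h_j$ is uniform on $[m]$, that
$$\Pv(\eta_j=M^{l/q})=\tfrac12M^{-l},\qquad l=0,\ldots,H,$$
and that $\eta_j=0$ otherwise. For $b\in\R^J$ put
$$Z=\Big(\sum_{c=1}^m\norm{(b_j\eta_j)_{j:\,h_j=c}}_u^p\Big)^{1/p}.$$
Then
$$\norm{b}_q\lesssim\Ex Z\leq(\Ex Z^p)^{1/p}\lesssim\Big(1+\frac{\Lambda(p,q)}{\log(2m)}\Big)^{1/p}\norm{b}_q.$$
\end{lem}

\begin{proof}
Let $\norm{b}_q=1$, and put $\beta_j=|b_j|^q$ and $W_j=\beta_j\eta_j^q$.

\medskip\noindent\underline{Lower bound:} Let $V_j=W_j\one_{\{1/M<W_j\leq1\}}$. If $\beta_j>M^{-H-1}$, then exactly one $l\in\{0,\ldots,H\}$ satisfies $1/M<\beta_jM^l\leq1$, and so $\Ex V_j=\beta_j/2$. For the remaining $j$ we have $V_j=0$, and their $\beta_j$ sum to at most $n^2M^{-H-1}\leq1/2$. Hence
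$$\frac14\leq\sum_j\Ex V_j\leq\frac12,\qquad\Pv(V_j>0)\leq\frac12,\qquad\sum_j\Pv(V_j>0)\leq M\sum_j\Ex V_j\leq m.$$
Call $j$ isolated if no $j'\neq j$ has $V_{j'}>0$ and $h_{j'}=h_j$. Since $1-x\geq4^{-x}$ on $[0,1/2]$, the probability that $j$ is isolated, given $\eta_j$ and $h_j$, is
$$\prod_{j'\neq j}\Big(1-\frac{\Pv(V_{j'}>0)}m\Big)\geq\frac14.$$
Let $Y$ be the sum of the $V_j$ over isolated $j$. Then $\Ex Y\geq1/16$. As the $V_j$ are independent with values in $[0,1]$, also $\Ex Y^2\leq\Ex(\sum_jV_j)^2\leq1$. Since $p\leq q$,
$$Z^q\geq\sum_c\max_{j:\,h_j=c}W_j\geq Y.$$
The Paley--Zygmund inequality gives $\Ex Z\gtrsim1$.

\medskip\noindent\underline{Upper bound:} Put $\gamma=1-p/q=p(1/p-1/q)$. The assumption on $m$ gives $M^\gamma\leq2e^{p}\lesssim1$. We have $Z\leq Z'+Z''$, where $Z'$ is defined like $Z$ using only the terms with $W_j>1/M$, and $Z''$ using the other terms. Since $p<u$,
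$$\Ex(Z')^p\leq\sum_j\Ex W_j^{p/q}\one_{\{W_j>1/M\}}\leq\sum_j\beta_j\sum_{\substack{0\leq l\leq H\\ \beta_jM^l>1/M}}(\beta_jM^l)^{-\gamma}\leq M^\gamma\sum_{l=0}^HM^{-\gamma l}.$$
The last sum is at most $H+1\leq2+2\log n/\log M$. If $p<q$, it is also at most $1+1/(\gamma\log M)$. Thus $\Ex(Z')^p\lesssim1+\Lambda(p,q)/\log M$.

For each $c$, summing a geometric series gives
$$\Ex\sum_{j:\,h_j=c}W_j^{w/q}\one_{\{W_j\leq1/M\}}\leq\frac1m\sum_j\beta_j\sum_{\substack{l\geq0\\ \beta_jM^l\leq1/M}}(\beta_jM^l)^{w/q-1}\lesssim M^{-w/q}.$$
Since $p<w<u$, Jensen's inequality yields $\Ex(Z'')^p\lesssim mM^{-p/q}\leq M^\gamma\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\underline{Part (i):} Put $m_d=1$ and
$$m_k=\big\lfloor\min\{r^{1/(d-1)},e^{\Lambda_k}\}\big\rfloor,\qquad k<d.$$
For each $k<d$, either $\log(2m_k)\geq\Lambda_k$ or $\log(2m_k)\geq\log(2r)/d$. So in both cases
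\begin{equation}\label{eq:mk}
1+\frac{\Lambda_k}{\log(2m_k)}\lesssim\lambda_k.
\end{equation}
The sets $J_k=[n]\times[m_k]$ have at most $n^2$ elements. Let $\eta_1(j)$, $j\in J_1$, be $\log$-$\gamma_{1,p_1}$ distributed. For $k<d$ let $\eta_{k+1}(j)$ and $h_{k+1}(j)$, $j\in J_{k+1}$, be as in Lemma \ref{lem:hash} with $(p,q,m)=(p_k,p_{k+1},m_k)$. We take all these variables independent. For $i\in[n]^d$ define classes $c_d,\ldots,c_1$ and the entry $X_i$ by
$$c_d=1,\qquad c_k=h_{k+1}(i_{k+1},c_{k+1}),\qquad X_i=\prod_{k=1}^d\eta_k(i_k,c_k).$$
Summing over all possible sequences of classes, we can write
$$X=\sum_{c\in[m_1]\times\cdots\times[m_d]}\eta_1(\cdot,c_1)\otimes\bigotimes_{k=2}^d\Big(\eta_k(\cdot,c_k)\one_{\{h_k(\cdot,c_k)=c_{k-1}\}}\Big).$$
Hence $X$ has rank at most $m_1\cdots m_{d-1}\leq r$.

Fix $a$. We define arrays $Y_k$ on $[n]^{k-1}\times J_k$ by $Y_d(i_1,\ldots,i_{d-1},(i_d,1))=|a_i|$ and
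$$Y_k\big(i_1,\ldots,i_{k-1},(i_k,c)\big)=\norm{\big(\eta_{k+1}(j)\,Y_{k+1}(i_1,\ldots,i_k,j)\big)_{j:\,h_{k+1}(j)=c}}_u.$$
By downward induction, this is the $\ell_u$-norm of the numbers $a_i\prod_{l>k}\eta_l(i_l,c_l)$ over those $(i_{k+1},\ldots,i_d)$ for which $c_k=c$. In particular,
$$\norm{aX}_u=\norm{(\eta_1(j)Y_1(j))_{j\in J_1}}_u.$$
Let $S_k=\norm{Y_k}_{p_1,\ldots,p_k}$, where the last index runs over $J_k$. Then $S_d=\norm{a}_{\pp}$. Observation \ref{obs:pareto} with the exponents $1$ and $p_1$ gives $\Ex\norm{aX}_u\sim\Ex S_1$.

Let $k<d$, and let $\Ex'$ denote integration over $\eta_{k+1}$ and $h_{k+1}$, which are independent of $Y_{k+1}$. We have $S_k=\norm{Z}_{p_1,\ldots,p_k}$, where $Z(i_1,\ldots,i_k)$ is the variable of Lemma \ref{lem:hash} for $b=Y_{k+1}(i_1,\ldots,i_k,\cdot)$. The triangle inequality and the lemma give
$$\Ex'S_k\geq\norm{\Ex'Z}_{p_1,\ldots,p_k}\gtrsim S_{k+1}.$$
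Since $p_1,\ldots,p_{k-1}\leq p_k$, Minkowski's integral inequality, the lemma and (\ref{eq:mk}) give
$$\Ex'S_k\leq(\Ex'S_k^{p_k})^{1/p_k}\leq\norm{(\Ex'Z^{p_k})^{1/p_k}}_{p_1,\ldots,p_k}\lesssim\lambda_k^{1/p_k}S_{k+1}.$$
Combining these estimates for $k=1,\ldots,d-1$, we arrive at
$$\norm{a}_{\pp}\lesssim\Ex\norm{aX}_u\lesssim\Big(\prod_{k<d}\lambda_k^{1/p_k}\Big)\norm{a}_{\pp}.$$
A constant multiple of $X$ therefore satisfies (\ref{eq:gen}) with the required $D$.

\medskip\noindent\underline{Part (ii):} Let $\delta=1/q-1/p>0$. By the inequalities of Minkowski and H\"older,
$$\norm{a}_{p,q}\leq\|a^{T}\|_{q,p}\leq\norm{a}_{q,q}\leq n^\delta\norm{a}_{p,q}.$$
Take the matrix from part (i) for the exponents $(q,p)$ and transpose it. It satisfies (\ref{eq:gen}) for $(p,q)$ with $D\lesssim n^\delta\lambda(p,q)^{1/q}$. Finally, $\lambda(p,q)^\delta\leq(1+2/\delta)^\delta\leq e^2$, so the exponent $1/q$ may be replaced by $1/p$.
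\end{proof}

In rank one and for large $n$, the products of independent variables from \cite{PR,APP} cannot be improved.

\begin{cor}
Let $p_-\leq p<q\leq p_+$, and let $\xi_i$ and $\eta_j$ be independent with distributions $\log$-$\gamma_{1,p}$ and $\log$-$\gamma_{1,q}$ respectively. A constant multiple of $(\xi_i\eta_j)_{i,j}$ satisfies (\ref{eq:gen}) with $D\lesssim(q-p)^{-1/p}$. If $\log n\geq pq/(q-p)$, then every random matrix of rank at most one that satisfies (\ref{eq:gen}) has $D\gtrsim(q-p)^{-1/p}$.
\end{cor}

\begin{proof}
Observation \ref{obs:pareto}, applied to the $\xi_i$, gives
$$\Ex\norm{(a_{ij}\xi_i\eta_j)_{i,j}}_u\sim\Ex\Big(\sum_i\norm{(a_{ij}\eta_j)_j}_u^p\Big)^{1/p}.$$
Use the triangle inequality from below and Jensen's inequality from above, and apply the observation to the $\eta_j$. This proves the first claim. The second is Theorem \ref{thm:matrix} with $r=1$ and $\Lambda(p,q)=pq/(q-p)$.
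\end{proof}

We end with embeddings into $L_1$. Every linear map from the arrays on $[n]^d$ into $L_1$ of a probability space has the form $a\mapsto\sum_ia_iX_i$. We say that the map has \emph{pointwise rank at most $r$} if $X$ almost surely has rank at most $r$. Tensor products of embeddings, as used in \cite{Sch}, have pointwise rank at most one.

\begin{cor}
Let $p_+<2$ and $\pp\in[p_-,p_+]^d$. The least distortion of a linear embedding of $\ell_{p_1}^n(\cdots\ell_{p_d}^n)$ into $L_1$ with pointwise rank at most $r$ lies between $2^{-d/2}D_2(\pp;n,r)$ and $2^{d/2}D_2(\pp;n,r)$. Its order is therefore given by Theorem \ref{thm:matrix} if $d=2$, and by Theorem \ref{thm:tensor} if the exponents are nondecreasing.
\end{cor}

\begin{proof}
Let $\varepsilon=\varepsilon^1\otimes\cdots\otimes\varepsilon^d$, where the $\varepsilon^k$ are uniform on $\{-1,1\}^n$ and independent of each other and of $X$. Applying Khintchine's inequality $d$ times, together with Minkowski's inequality, gives
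$$2^{-d/2}\norm{b}_2\leq\Ex\Big|\sum_i\varepsilon_ib_i\Big|\leq\norm{b}_2$$
for every array $b$. Suppose that $\norm{a}_{\pp}\leq\Ex|\sum_ia_iX_i|\leq D\norm{a}_{\pp}$ for all $a$. Replacing $a$ by $\varepsilon a$ and averaging gives (\ref{eq:gen}) for $u=2$ with the constant $2^{d/2}D$. Conversely, if $X$ satisfies (\ref{eq:gen}) for $u=2$, then $\varepsilon X$ has the same rank as $X$ and defines an embedding with distortion at most $2^{d/2}D$.
\end{proof}

For fixed $1<p<2$, the space $\ell_p^n(\ell_p^n)$ embeds isometrically into $L_1$ by means of $n^2$ independent symmetric $p$-stable variables. The corollary shows that the best embedding by bilinear forms of rank one has distortion of order $(\log n)^{1/p}$.

\end{document}
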